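# Maximal Convex Sets for General Bounds on Singular Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Kovalsky, Aigerman, Basri and Lipman found a maximal convex subset of the orientation preserving $n\times n$ matrices with $\sigma_{\min}\ge\gamma$. This paper extends their theorem to constraints $\sigma(A)\in\Omega$, where $\Omega$ is closed, convex, permutation invariant and has non-empty interior. We treat every such $\Omega$ in dimensions two and three. In higher dimensions we treat a class that contains all the convex monotone constraints on $\sigma_{\min}$ and $\sigma_{\max}$.

For each of these constraints we give an explicit convex set that is maximal among all convex subsets of the feasible set, and whose rotated copies cover the feasible set. For conformal distortion it is given by one Linear Matrix Inequality (LMI) per unit vector, and it extends Lipman's planar cone to all dimensions.

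Among the convex monotone constraints on $\sigma_{\min}$ and $\sigma_{\max}$, the LMI sets of Kovalsky et al. turn out to be maximal exactly for the constraints $\gamma\le\sigma_{\min}\le\sigma_{\max}\le\Gamma$. In every other case our set is strictly larger. Finally, in each dimension $n\ge4$ we exhibit an $\Omega$ for which the construction is not convex.

**Keywords:** singular values, maximal convex sets, bounded distortion, semidefinite programming

## 1 Introduction

Most measures of the distortion of a linear map are functions of its singular values, and bounding them is usually a non-convex constraint. One can still guarantee feasibility by optimizing over a convex subset of the feasible set. The best such subsets are the maximal ones, which no other convex subset strictly contains.

The main theorem of [Kovalsky et al. 2014] states that

$$\mathcal C_\gamma=\{A : (A+A^T)/2\succeq\gamma I\}$$

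is a maximal convex subset of $\{\sigma_{\min}\ge\gamma,\ \det\ge0\}$. That work handles other constraints, such as the conformal distortion bound $\sigma_{\max}\le K\sigma_{\min}$, by combining $\mathcal C_\gamma$ with a bound on $\sigma_{\max}$. The maximality theorem does not cover these combinations, and we show that they are usually not maximal.

The goal of this paper is to find maximal convex sets for the constraints themselves. For conformal distortion with $K>1$, for example, the answer in every dimension is

$$\{A:\ \|A_v\|\le K\,v^TAv\ \text{ for all unit vectors } v\},$$

where $A_v$ is the compression of $A$ to the hyperplane $v^\perp$.

The general construction rests on symmetry. Keep a matrix with positive semidefinite symmetric part if all averages of its orthogonal conjugates and their transposes are feasible. It is not evident that the matrices kept form a convex set. We prove that they do under a sign condition on the inequalities defining $\Omega$, which we call *tameness*, and we deduce that the set is maximal (Theorems 1 and 2). Tameness is automatic for $n\le3$, and in any dimension for convex monotone constraints on the extremal singular values. Theorem 3 compares our sets with the earlier LMI sets, and Theorem 4 shows that tameness cannot be dropped.

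## 2 Previous work

The closest results are those of [Kovalsky et al. 2014] and [Lipman 2012]. The latter introduced convex spaces of bounded distortion for $2\times2$ matrices. Our conformal cone reduces to Lipman's when $n=2$, and we claim nothing new in that case. Covering the feasible set by rotated copies of one convex set, and choosing the copy by polar decomposition, are ideas from these two papers. Other approaches to distortion use projections [Aigerman and Lipman 2013; Kovalsky et al. 2015] or convex majorizers of the energy [Shtengel et al. 2017].

Maximal convex subsets also appear in the theory of cutting planes. [Muñoz et al. 2025; Muñoz et al. 2026] classify them for sets defined by a single quadratic inequality. This includes planar conformal distortion, which reads $\|A\|_F^2\le(K+K^{-1})\det A$, but not its higher dimensional versions. The former paper also gives a general criterion for testing whether a given candidate is maximal. We are not aware of an earlier explicit maximal set for conformal distortion with $n\ge3$.

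For symmetric matrices, convex permutation invariant conditions on the eigenvalues define convex sets [Davis 1957; Sanyal and Saunderson 2020]. For general matrices, [Saunderson et al. 2015; Kim et al. 2019] describe convex hulls, which contain the feasible set instead of lying inside it.

Our proofs use classical tools. Averaging over a compact group is standard. Lemma 1 is in the spirit of the subtracted-term inequality of [Thompson 1977]. The quadratic form in the proof of Theorem 4 is familiar from the twist modes of isotropic energies [Smith et al. 2019].

## 3 Preliminaries and problem statement

**Definitions and notations.** A vector is *ordered* if its entries are non-increasing. We write $\sigma(A)$ and $\lambda(S)$ for the ordered singular values of $A$ and eigenvalues of a symmetric $S$. We put $\|A\|=\sigma_1(A)$ and $A^s=(A+A^T)/2$. For a unit vector $v$,

$$Q_v=2vv^T-I,\qquad A_v=V^TAV,$$

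where the columns of $V$ are any orthonormal basis of $v^\perp$. For ordered $c$, let $\phi_c(A)=c\cdot\sigma(A)$.

Besides Cauchy interlacing, the rearrangement inequality and Birkhoff's theorem [Horn and Johnson 2013], we use the following facts.

* **(F1)** The sums $\sigma_1+\dots+\sigma_p$ are convex. For ordered $c$, the function $c\cdot\lambda(S)$ is convex on symmetric matrices (Ky Fan).
* **(F2)** $\lambda_i(A^s)\le\sigma_i(A)$ for all $i$ [Fan and Hoffman 1955].
* **(F3)** If $\det A\ge0$, then $\sigma_1+\dots+\sigma_{n-1}-\sigma_n=\max\{\operatorname{tr}(OA):O\in O(n),\ \det O=-1\}$ [Miranda and Thompson 1994].
* **(F4)** If $A\in\mathcal C_\gamma$ with $\gamma\ge0$, then $\sigma_n(A)\ge\gamma$ and $\det A\ge0$ [Kovalsky et al. 2014, Theorem 1].

**Goal and approach.** Throughout, $n\ge2$ and $\Omega\subset\mathbb R^n_{\ge0}$ is closed, convex and permutation invariant, with non-empty interior. We seek a maximal convex subset of

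$$\mathcal I_\Omega=\{A\in\mathbb R^{n\times n}:\ \sigma(A)\in\Omega,\ \det A\ge0\}.$$

By separation and rearrangement, there is a family $\mathcal F$ of pairs $(c,\tau)$, with $c$ ordered, such that for ordered $x\ge0$,

$$x\in\Omega\iff c\cdot x\le\tau\ \text{ for all }(c,\tau)\in\mathcal F.\tag{1}$$

**Definition 1.** *An ordered vector $c$ is* wild *if, for some $k\ge4$,*

$$c_2+c_3>0,\qquad c_1+c_k>0,\qquad c_{k-1}+c_k<0.$$

*Otherwise it is* tame. *The set $\Omega$ is tame if it has a description (1) in which every $c$ is tame.*

The following constraints are tame.

1. *Every $\Omega$ when $n\le3$.*
2. *Extremal constraints, in any dimension.* These are the systems of inequalities $\alpha\sigma_1-\beta\sigma_n\le\tau$ with $\alpha,\beta\ge0$. They include all constraints $g(\sigma_{\min},\sigma_{\max})\le0$ of the "meta-problem" of [Kovalsky et al. 2014], where $g$ is continuous, convex, non-increasing in its first argument and non-decreasing in its second. Indeed, $g$ is the supremum of its supporting affine functions at interior points of its domain, and their slopes have the required signs.
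3. *The bounds $\det A\ge\delta>0$ and $\sigma_1^n\le K\det A$ with $K>1$, in any dimension.* For ordered $x\ge0$, the geometric mean of $x$ is the infimum of $w\cdot x/n$ over non-decreasing $w>0$ with $\prod w_i=1$. This gives descriptions (1) with $c_2<0$.

## 4 Bounding singular values using invariant sets

Let $\mathcal K$ be the compact group of maps $A\mapsto UAU^T$ and $A\mapsto UA^TU^T$, with $U\in O(n)$. These maps preserve singular values, determinants and the sets $\mathcal C_\gamma$. We call a set or function *invariant* if $\mathcal K$ preserves it. Define

$$H(A)=\{\mathcal E(A):\mathcal E\in\operatorname{conv}\mathcal K\},$$

the convex hull of the orbit of $A$. It is compact and invariant, and $B\in H(A)$ implies $H(B)\subset H(A)$. Each $\mathcal E$ is a contraction for $\|\cdot\|$, so $H(A)$ depends continuously on $A$. For every unit vector $v$ it contains

$$A^s,\qquad \tfrac12(A+Q_vAQ_v)=A_v\oplus(v^TAv),\qquad \tfrac12(A+Q_vA^TQ_v)=Q_v(Q_vA)^s.\tag{2}$$

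Our set is

$$\mathcal M_\Omega=\{A\in\mathcal C_0:\ H(A)\subset\mathcal I_\Omega\}.$$

Introduce the continuous invariant functions $F_c(A)=\max_{B\in H(A)}\phi_c(B)$. By (1) and (F4),

$$\mathcal M_\Omega=\{A\in\mathcal C_0:\ F_c(A)\le\tau\ \text{ for all }(c,\tau)\in\mathcal F\}.\tag{3}$$

### 4.1 A single inequality

We first compute $F_c$. Since the computation is recursive, we also allow $n=1$ here.

We need a simple splitting. For $n\ge2$, let $u,y$ be unit vectors with $Au=\sigma_1y$ and $A^Ty=\sigma_1u$. Let $m$ be the unit vector along $u+y$, or any unit vector orthogonal to $u$ if $y=-u$. Then $Q_m$ exchanges $u$ and $y$. Hence, with respect to $\mathbb Ru\oplus u^\perp$,

$$Q_mA=\sigma_1\oplus(-A'),\qquad \sigma(A')=(\sigma_2,\dots,\sigma_n).\tag{4}$$

**Lemma 1.** *Let $n\ge2$ and let $b$ be ordered with $b_1+b_2\le0$. Then $b\cdot\lambda(A^s)\ge\phi_b(A)$ for every $A$.*

*Proof.* The vector $b$ is a non-negative combination of $(1,-1,\dots,-1)$, of $(-1,\dots,-1)$, and of the vectors with $p\ge2$ zeros followed by $-1$'s. The coefficients are $(b_1-b_2)/2$, $-(b_1+b_2)/2$ and $b_p-b_{p+1}$, respectively. For all but the first of these vectors the claim follows from (F2). For the first, (4) gives

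$$2\lambda_1(A^s)-\operatorname{tr}A\ \ge\ \operatorname{tr}(Q_mA)=\sigma_1-\operatorname{tr}A'\ \ge\ \sigma_1-\sigma_2-\dots-\sigma_n.\qquad\square$$

**Proposition 1.** *Let $c$ be tame. Then $F_c$ is convex on $\mathcal C_0$. At least one of the following cases applies, and the corresponding formula holds on $\mathcal C_0$.*

*(a) If $n=1$ or $c_{n-1}+c_n\ge0$, then $F_c=\phi_c$.*

*(b) If $n\ge3$ and $c_2+c_3\le0\le c_1+c_n$, then with $\hat c=(c_1,-c_n,-c_{n-1},\dots,-c_2)$,*

$$F_c(A)=\max_{\|m\|=1}\ \hat c\cdot\lambda\big((Q_mA)^s\big).$$

*(c) If $n\ge2$ and $c_1+c_n\le0$, then with $c'=(c_1,\dots,c_{n-1})$,*

$$F_c(A)=\max_{\|v\|=1}\ \big[F_{c'}(A_v)+c_n\,v^TAv\big].$$

*Proof.* If neither (a) nor (c) applies, then $c_{n-1}+c_n<0<c_1+c_n$, so $n\ge3$. In that case $c_2+c_3\le0$, directly when $n=3$ and by tameness otherwise. So (b) applies.

We use induction on $n$; the case $n=1$ is trivial. Let $L$ denote the right-hand side of the relevant formula. It suffices to show that $L$ is convex and invariant on $\mathcal C_0$, and that $\phi_c\le L\le F_c$ there. For then $\phi_c(B)\le L(B)\le L(A)$ for all $B\in H(A)$, which gives $F_c\le L$.

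*Case (a).* Only convexity needs proof. The vector $c$ is a non-negative combination of $(1,\dots,1)$, of $(1,\dots,1,-1)$, and of the vectors with $p\le n-2$ ones followed by zeros. The coefficients are $(c_{n-1}+c_n)/2$, $(c_{n-1}-c_n)/2$ and $c_p-c_{p+1}$. Convexity on $\mathcal C_0$ follows from (F1), (F3) and (F4).

*Case (b).* The vector $\hat c$ is ordered, so $L$ is convex by (F1). It is invariant under conjugation, and also under transposition because $(Q_mA^T)^s=Q_m(Q_mA)^sQ_m$.

To see that $L\le F_c$, fix $m$ and let $M=(Q_mA)^s$. We have $m^TMm=m^TAm\ge0$, while $x^TMx=-x^TAx\le0$ for $x\perp m$. Thus $\lambda_1(M)\ge0\ge\lambda_2(M)$. The singular values of $Q_mM$ are the numbers $|\lambda_j(M)|$, so rearrangement gives

$$\hat c\cdot\lambda(M)=c_1|\lambda_1(M)|+\sum_{j=2}^n c_{n+2-j}|\lambda_j(M)|\le\phi_c(Q_mM).$$

By (2), $Q_mM\in H(A)$, and so $L\le F_c$.

To see that $\phi_c\le L$, take $m$ as in (4). Then $M=\sigma_1\oplus(-A'^s)$ has largest eigenvalue $\sigma_1$. Applying Lemma 1 to $A'$ and $b=(c_2,\dots,c_n)$,

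$$\hat c\cdot\lambda(M)=c_1\sigma_1+b\cdot\lambda(A'^s)\ge\phi_c(A).$$

*Case (c).* The vector $c'$ is tame, and $A_v^s\succeq0$. By induction $L$ is convex. It is also continuous and invariant.

Let $a=v^TAv\ge0$. For every $B'\in H(A_v)$, (2) shows that $B'\oplus a\in H(A)$. By rearrangement, $\phi_{c'}(B')+c_na\le\phi_c(B'\oplus a)$. Hence $L\le F_c$.

It remains to prove $\phi_c\le L$. By continuity we may assume $A^s\succ0$, so that $\det A>0$ and $\det A_v>0$ for all $v$. Take the polar decomposition of $A$ and reverse the sign of its last singular direction. This gives $A=OT$, where $O$ is orthogonal with $\det O=-1$, and $T$ is symmetric with eigenvalues $\sigma_1,\dots,\sigma_{n-1},-\sigma_n$.

Since $\det O=-1$, there is a unit vector $v$ with $Ov=-v$. Then $O=O'\oplus(-1)$ with $\det O'=1$, and

$$A_v=O'T_v,\qquad v^TAv=-v^TTv.$$

Let $\mu=\lambda(T_v)$. Interlacing gives $\mu_i\le\sigma_i$ for $i\le n-1$, and $\mu_i\ge\sigma_{i+1}>0$ for $i\le n-2$. Since $\det T_v=\det A_v>0$, also $\mu_{n-1}>0$. Therefore $\sigma(A_v)=\mu$. The identity $\operatorname{tr}T=\operatorname{tr}T_v+v^TTv$ now reads

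$$v^TAv-\sigma_n=\sum_{i<n}(\mu_i-\sigma_i).$$

Consequently,

$$\phi_{c'}(A_v)+c_nv^TAv-\phi_c(A)=\sum_{i<n}(c_i+c_n)(\mu_i-\sigma_i)\ge0,$$

because both factors in each term are non-positive. As $F_{c'}\ge\phi_{c'}$, this completes the proof. $\square$

### 4.2 A general constraint

The interior of $\Omega$ is convex and permutation invariant, so it contains a point $t\mathbf 1$ with $t>0$. A small ball around $tI$ is invariant and lies in $\mathcal C_0\cap\mathcal I_\Omega$. Thus $tI$ is an interior point of $\mathcal M_\Omega$. We can now state the main results.

**Theorem 1.** *Let $\Omega$ be tame. Then $\mathcal M_\Omega$ is a closed convex subset of $\mathcal I_\Omega$. It contains*

1. *every symmetric positive semidefinite matrix of $\mathcal I_\Omega$;*
2. *every invariant convex set $D\subset\mathcal I_\Omega$ that has a symmetric positive definite matrix in its interior.*

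*Proof.* Closedness and convexity follow from (3) and Proposition 1.

If $S\succeq0$ is symmetric, so is every $B\in H(S)$. By (F1), $\phi_c(B)=c\cdot\lambda(B)\le c\cdot\lambda(S)=\phi_c(S)$. This proves the first claim.

For the second, let $A\in D$. Then $H(A)\subset D\subset\mathcal I_\Omega$, and we only need to show that $A^s\succeq0$. Suppose not. The segment from the given positive definite interior point to $A^s\in D$ then contains a singular matrix strictly between its endpoints. That matrix is interior to $D$. But every neighborhood of a singular matrix contains a matrix with negative determinant, a contradiction. $\square$

The next theorem, proved in the Appendix, assumes no invariance of the competing set.

**Theorem 2.** *Let $\Omega$ be tame. Then $\mathcal M_\Omega$ is a* maximal *convex subset of $\mathcal I_\Omega$: every convex $D$ with $\mathcal M_\Omega\subset D\subset\mathcal I_\Omega$ equals $\mathcal M_\Omega$.*

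For $c=(0,\dots,0,-1)$, case (c) gives $F_c(A)=-\lambda_n(A^s)$. So $\Omega=[\gamma,\infty)^n$ gives $\mathcal M_\Omega=\mathcal C_\gamma$, and Theorem 2 of [Kovalsky et al. 2014] is this special case.

**Covering $\mathcal I_\Omega$.** Let $\Omega$ be tame. Every $A\in\mathcal I_\Omega$ has a polar decomposition $A=RS$ with $R\in SO(n)$ and $S\succeq0$, and $S\in\mathcal M_\Omega$ by Theorem 1. Left multiplication by a rotation preserves $\mathcal I_\Omega$. Hence

$$\mathcal I_\Omega=\bigcup_{R\in SO(n)}R\,\mathcal M_\Omega$$

is a covering by maximal convex subsets.

**Choosing the rotation.** The copy selected by the polar decomposition is centered at $A$ in the sense of [Kovalsky et al. 2014, Lemma 1]: for $Q\in SO(n)$, we have $QA\in R\mathcal M_\Omega$ if and only if $Q^TA\in R\mathcal M_\Omega$. Indeed, with $U=R^TQR$, the matrices $R^TQA=US$ and $R^TQ^TA=U^T(US)^TU$ lie in the same orbit of $\mathcal K$.

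## 5 The constraints of the meta-problem

Let $\Omega$ be an extremal constraint, and consider one of its inequalities, $c=(\alpha,0,\dots,0,-\beta)$. For $n\ge3$, Proposition 1 gives

$$F_c(A)=\begin{cases}\displaystyle\max_{\|v\|=1}\big(\alpha\|A_v\|-\beta\,v^TAv\big),&\alpha\le\beta,\\[2mm] \displaystyle\max_{\|m\|=1}\,(\alpha\lambda_1+\beta\lambda_2)\big((Q_mA)^s\big),&\alpha\ge\beta.\end{cases}\tag{5}$$

For $n=2$ the first line is unchanged, and $F_c=\phi_c$ when $\alpha\ge\beta$.

To compare with the earlier LMI sets, let $\Omega_2$ be the set of pairs $(a,b)$ with $0\le a\le b$ that satisfy all the inequalities $\alpha b-\beta a\le\tau$. Problem (11) of [Kovalsky et al. 2014] requires $A\in\mathcal C_\gamma$ and $\|A\|\le\Gamma$ for some $(\gamma,\Gamma)\in\Omega_2$, up to a rotation. Eliminating $\gamma$ and $\Gamma$ gives the set

$$\mathcal P_\Omega=\{A:\ (\lambda_n(A^s),\|A\|)\in\Omega_2\}.$$

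**Theorem 3.** *Let $\Omega$ be an extremal constraint. Then $\mathcal P_\Omega\subset\mathcal M_\Omega$. Equality holds, and so $\mathcal P_\Omega$ is maximal, if and only if $\Omega=\{x:\gamma\le x_i\le\Gamma\text{ for all }i\}$ for some $0\le\gamma<\Gamma\le\infty$.*

The proof is in the Appendix. In particular, the LMI set for bounded isometry is maximal, while the one for bounded conformal distortion is not.

### 5.1 Bounded conformal distortion

Write $\mathcal M_K$ and $\mathcal P_K$ for the sets associated with $\sigma_1\le K\sigma_n$, where $K>1$. By (5),

$$\mathcal M_K=\left\{A:\ \begin{pmatrix}(Kv^TAv)\,I&A_v\\A_v^T&(Kv^TAv)\,I\end{pmatrix}\succeq0\ \text{ for all unit } v\right\}.\tag{6}$$

The condition $A\in\mathcal C_0$ is implied by these LMIs. For $n=2$, (6) says $\lambda_1(A^s)\le K\lambda_2(A^s)$, which is Lipman's cone.

**Size of the gain.** Let $n=3$ and

$$A=\operatorname{diag}(K,K,1)+w(e_3e_1^T-e_1e_3^T),\qquad w=K\sqrt{2(K-1)}.$$

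Fix a unit vector $v$ and put $\rho=1-v_3^2$. The symmetric part of $A_v$ has eigenvalues $\mu_1=K$ and $\mu_2=K-(K-1)\rho$. Its skew part has off-diagonal entry $z$ with $z^2=w^2v_2^2\le w^2\rho$. Such a $2\times2$ matrix has norm

$$\tfrac12(\mu_1-\mu_2)+\sqrt{\tfrac14(\mu_1+\mu_2)^2+z^2}.$$

For $\kappa\ge\mu_1$, this is at most $\kappa$ exactly when $z^2\le(\kappa-\mu_1)(\kappa+\mu_2)$. Take $\kappa=Kv^TAv=K+K(K-1)\rho$. The right side is then at least $2K^2(K-1)\rho=w^2\rho$, so $A\in\mathcal M_K$.

On the other hand, $\lambda_3(A^s)=1$, so $A\in\mathcal P_{K'}$ requires $K'\ge\|A\|\ge K\sqrt{2(K-1)}$. The earlier LMI can therefore overestimate the bound certified by (6) by a factor of order $\sqrt K$.

**Finitely many LMIs.** The directions in (6) can be sampled without losing the distortion guarantee.

**Proposition 2.** *Let $n\ge3$, $0<\varepsilon<K-1$ and $\delta^2=\varepsilon/(2K^2(K+1))$. Let $\mathcal N$ be a finite set of unit vectors such that every unit vector is within angle $\delta$ of one of them. Then the cone*

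$$\mathcal M^{\mathcal N}=\{A:\ \|A_v\|+\varepsilon K^{-2}\|A\|\le Kv^TAv\ \text{ for all }v\in\mathcal N\}$$

*satisfies $\mathcal M_{K-\varepsilon}\subset\mathcal M^{\mathcal N}\subset\mathcal M_K$.*

The proof is in the Appendix. With one auxiliary variable bounding $\|A\|$, this cone is described by $|\mathcal N|+1$ LMIs. For $n=3$ one can take $|\mathcal N|=O(K^3/\varepsilon)$. The sum $\mathcal M^{\mathcal N}+\mathcal P_K$ is also semidefinite representable, lies in $\mathcal M_K$, and contains $\mathcal P_K$. It can therefore replace $\mathcal P_K$ in the iteration of [Kovalsky et al. 2014], and each iterate remains feasible for the next step.

## 6 Wild constraints

Tameness is not an artifact of the proof. A single non-degenerate wild normal destroys the conclusions of Theorem 1.

**Theorem 4.** *Suppose $\Omega$ has a boundary point $x$, with $x_1>\dots>x_n>0$, at which the outer normal $c$ is unique up to scale, satisfies $c_1>\dots>c_n$, and is wild. Then $\mathcal M_\Omega$ is not convex. Moreover, $\mathcal I_\Omega$ has two invariant convex subsets, each with a symmetric positive definite matrix in its interior, that lie in no common convex subset of $\mathcal I_\Omega$.*

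The proof is in the Appendix. As an example, take the bound $\sum_i(\sigma_i-1)^2\le r^2$ on the distance from rotations, with $0<r<1$. For $n\ge4$, the theorem applies at the boundary point with normal $(4,2,1,-3,-4,-5,\dots)$. So three is the largest dimension in which Theorem 1 holds for every $\Omega$.

## 7 Concluding remarks

We have obtained explicit maximal convex sets for all tame constraints on singular values. These include every admissible $\Omega$ in dimensions two and three, and every extremal constraint in any dimension.

Several questions remain. We do not know whether $\mathcal M_K$ has an exact finite semidefinite representation for $n\ge3$; Proposition 2 gives only inner approximations. We give no explicit maximal set for wild constraints, and we do not treat constraints that depend on $A$ other than through its singular values. We have not run numerical experiments, so the practical trade-off between larger sets and more LMIs is still to be measured.

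## Appendix

**Proof of maximality (Theorem 2).** Let $D$ be convex with $\mathcal M_\Omega\subset D\subset\mathcal I_\Omega$. Since $\mathcal I_\Omega$ is closed, we may assume that $D$ is closed. Let $tI$ be the interior point of Section 4.2, and let $p$ and $p_0$ be the Minkowski gauges of $D-tI$ and $\mathcal M_\Omega-tI$. Both are finite and continuous, $p\le p_0$, and $p_0$ is invariant. Using the Haar probability measure on $\mathcal K$, define

$$\bar p(X)=\int_{\mathcal K}p(kX)\,dk,\qquad \bar D=tI+\{X:\bar p(X)\le1\}.$$

The set $\bar D$ is convex and invariant. It contains $\mathcal M_\Omega$ because $\bar p\le p_0$.

If $\bar p(X)\le1$, then $p(kX)\le1$ for some $k$. This means $k(tI+X)\in D\subset\mathcal I_\Omega$, and hence $tI+X\in\mathcal I_\Omega$. Thus $\bar D\subset\mathcal I_\Omega$, and Theorem 1 gives $\bar D=\mathcal M_\Omega$. Since $\bar p$ and $p_0$ are non-negative and positively homogeneous, it follows that $\bar p=p_0$.

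For each $X$, the function $k\mapsto p_0(X)-p(kX)$ is therefore continuous and non-negative, with integral zero. So it vanishes at the identity. Hence $p=p_0$ and $D=\mathcal M_\Omega$. $\square$

**Proof of Theorem 3.** The set $\Omega_2$ is monotone: if $(a,b)\in\Omega_2$ and $a\le a'\le b'\le b$, then $(a',b')\in\Omega_2$. For $A\in\mathcal C_0$ and $B\in H(A)$ we have

$$\lambda_n(A^s)\le\lambda_n(B^s)\le\sigma_n(B)\le\|B\|\le\|A\|.\tag{7}$$

Hence $\mathcal P_\Omega\subset\mathcal M_\Omega$. If $\Omega$ is a box as in the statement and $A\in\mathcal M_\Omega$, then $A,A^s\in H(A)$ give $\|A\|\le\Gamma$ and $\lambda_n(A^s)\ge\gamma$. So equality holds.

Now suppose that $\Omega$ is not a box. Let $J$ be the interior of the projection of $\Omega_2$ to its first coordinate. Over $J$, the set $\Omega_2$ is $\{a\le b\le h(a)\}$, where

$$h(a)=\inf_{\alpha>0}\frac{\tau+\beta a}{\alpha}$$

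and the infimum runs over the defining inequalities. The function $h$ is concave and non-decreasing. Also $h(a)>a$ on $J$, since $\Omega_2$ has non-empty interior. If $h$ were a constant $\Gamma\le\infty$, monotonicity would give $J=(\gamma,\Gamma)$ for some $\gamma$, and $\Omega$ would be a box.

So $h$ is finite, continuous and non-constant on $J$. By concavity there is $a\in J$ such that $h(a')>h(a)$ for all $a'>a$ in $J$. Put $b=h(a)$. By monotonicity, $[a,b]\subset J$. If $a\le a'\le b'\le b$ and $(a',b')\ne(a,b)$, then $b'<h(a')$. Any matrix with positive determinant and extremal singular values $(a',b')$ is therefore interior to $\mathcal I_\Omega$.

Fix $d\in(a,b)$ and consider

$$A=\operatorname{diag}(d,\dots,d,a)+w(e_ne_1^T-e_1e_n^T).$$

Its norm is $\tfrac12(d-a)+\sqrt{\tfrac14(d+a)^2+w^2}$. Choose $w>0$ so that $\|A\|=b$. We claim that no $B\in H(A)$ has both $\sigma_n(B)=a$ and $\|B\|=b$.

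Suppose one does, and let $v$ be a unit vector with $\|Bv\|=a$. Since $B^s\succeq aI$, Cauchy–Schwarz gives $Bv=av$. Then $v^TB^sv=a$, so $B^sv=av$ and $B^Tv=av$. Thus $B=B_v\oplus a$ and $\|B_v\|=b$.

Write $B$ as a convex combination, with positive weights, of matrices $A_i$ in the orbit of $A$. All of them satisfy $v^TA_iv=a$, and at least one satisfies $\|(A_i)_v\|\ge b$. So there is a unit vector $v'$ with $v'^TAv'=a$ and $\|A_{v'}\|\ge b$. The first condition forces $v'=\pm e_n$. But then $A_{v'}=dI$, a contradiction.

By the claim and (7), the compact set $H(A)$ lies in the interior of $\mathcal I_\Omega$. Since also $A^s\succ0$, all matrices close to $A$ belong to $\mathcal M_\Omega$. Increasing $w$ slightly keeps $\lambda_n(A^s)=a$ and makes $\|A\|>h(a)$. The resulting matrix lies in $\mathcal M_\Omega\setminus\mathcal P_\Omega$. $\square$

**Proof of Proposition 2.** Let $A\in\mathcal M_{K-\varepsilon}$. Since $n\ge3$, some unit vector $v_0$ is orthogonal to a pair of leading left and right singular vectors of $A$. Hence $\|A\|=\|A_{v_0}\|\le K\lambda_1(A^s)$. Since $A^s\in H(A)$, also $\lambda_1(A^s)\le K\lambda_n(A^s)$. Thus $\|A\|\le K^2v^TAv$ for every unit $v$. Together with $\|A_v\|\le(K-\varepsilon)v^TAv$, this gives $A\in\mathcal M^{\mathcal N}$.

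Now let $A\in\mathcal M^{\mathcal N}$. Choose unit vectors $v,u,y$, with $u,y\perp v$, that maximize $y^TAu-Kv^TAv$. Let $U_\theta$ be the rotation by angle $\theta$ in a fixed plane, chosen so that $U_{\theta_0}v\in\mathcal N$ for some $|\theta_0|\le\delta$. Let $\psi(\theta)$ be the value of the same expression at $(U_\theta v,U_\theta u,U_\theta y)$. Then $\psi'(0)=0$ and $|\psi''|\le4(K+1)\|A\|$. Therefore

$$\psi(0)\le\psi(\theta_0)+2(K+1)\delta^2\|A\|=\psi(\theta_0)+\varepsilon K^{-2}\|A\|\le0,$$

and $A\in\mathcal M_K$. $\square$

**Proof of Theorem 4.** Let $t\mathbf 1$ be interior to $\Omega$, and let $f(z)$ be the gauge of $\Omega-t\mathbf 1$ evaluated at $z-t\mathbf 1$. Then $f$ is convex and permutation invariant, $\Omega=\{f\le1\}$, and $f(x)=1$. After scaling, $c$ is the only subgradient of $f$ at $x$. Subgradients at points near $x$ are therefore near $c$ [Rockafellar 1970, Corollary 24.5.1].

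Let $E$ be skew-symmetric and $B=\operatorname{diag}(z)+\varepsilon E$. Second-order perturbation of the simple eigenvalues of $B^TB$ gives

$$\sigma_i(B)=z_i+\varepsilon^2\sum_{j\ne i}\frac{E_{ij}^2}{z_i+z_j}+O(\varepsilon^3),$$

uniformly for $z$ near $x$ and bounded $E$. Put $q_{ij}=(c_i+c_j)/(x_i+x_j)$ and $q(E)=\sum_{i<j}q_{ij}E_{ij}^2$. Whenever $z_\varepsilon\to x$ and $E_\varepsilon\to E$ as $\varepsilon\to0$, we obtain

$$f\big(\sigma(\operatorname{diag}(z_\varepsilon)+\varepsilon E_\varepsilon)\big)=f(z_\varepsilon)+\varepsilon^2q(E)+o(\varepsilon^2).\tag{8}$$

*Step 1: three skew-symmetric matrices.* Let $k$ be as in Definition 1. Put

$$T=\{(2,3)\}\cup\{(1,j):2\le j\le k\},\qquad e^*=(k-1,k).$$

Then $q_e>0$ for $e\in T$, while $q_{e^*}<0$. Above the diagonal, let $E_0$ equal $1$ on $T$ and $0$ elsewhere. Let $E_\pm$ have, in addition, the entry $\pm\theta$ at $e^*$, where $0<\theta^2|q_{e^*}|\le\min_{e\in T}q_e$. Then $q(E_+)=q(E_-)<q(E_0)$.

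Let $E'$ be a convex combination of matrices $sZE_\pm Z$, where $s=\pm1$ and $Z=\operatorname{diag}(\zeta_i)$ with $\zeta_i=\pm1$. We claim that

$$q(E')\le q(E_\pm).\tag{9}$$

Regard $(s,Z)$ as random and put $X_{ij}=s\zeta_i\zeta_j$. Then

$$q(E_\pm)-q(E')=\sum_{e\in T}q_e\operatorname{Var}X_e-\theta^2|q_{e^*}|\operatorname{Var}X_{e^*}.$$

The variable $X_{e^*}=X_{1,k-1}X_{1k}X_{12}X_{13}X_{23}$ is a function of the $X_e$ with $e\in T$. The variance of a random sign is twice the probability that two independent copies differ. The union bound therefore gives $\operatorname{Var}X_{e^*}\le\sum_{e\in T}\operatorname{Var}X_e$, and (9) follows from the choice of $\theta$.

*Step 2: an infeasible midpoint.* Fix $\rho$ with $q(E_\pm)<\rho<q(E_0)$. Let $x_\varepsilon=x-\rho\varepsilon^2(x-t\mathbf 1)$, so that $f(x_\varepsilon)=1-\rho\varepsilon^2$ for small $\varepsilon$. Define

$$A_\bullet=\operatorname{diag}(x_\varepsilon)+\varepsilon E_\bullet,\qquad\bullet\in\{0,+,-\}.$$

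By (8), the midpoint $A_0=(A_++A_-)/2$ lies outside $\mathcal I_\Omega$ for small $\varepsilon>0$.

*Step 3: feasible endpoints.* We show that $f(\sigma(B))<1$ for all $B\in H(A_\pm)$ when $\varepsilon$ is small. Otherwise, along a sequence $\varepsilon\to0$ and for a fixed choice of sign, there are $\mathcal E_\varepsilon\in\operatorname{conv}\mathcal K$ such that $B_\varepsilon=\mathcal E_\varepsilon(A_\pm)$ satisfies $f(\sigma(B_\varepsilon))\ge1$. Composing with a conjugation, we may assume that $\mathcal E_\varepsilon(\operatorname{diag}x_\varepsilon)=\operatorname{diag}(z_\varepsilon)$ with $z_\varepsilon$ ordered. Passing to a subsequence, $\mathcal E_\varepsilon\to\mathcal E$ and $z_\varepsilon\to z$, with $f(z)\ge1$.

Write $\mathcal E$ as a finite convex combination, with positive weights, of elements of $\mathcal K$ with orthogonal matrices $U$. Then $z=\Pi x$, where $\Pi$ is the corresponding average of the doubly stochastic matrices $(U_{ij}^2)$. By Birkhoff's theorem, $\Pi$ is a convex combination, with positive weights, of permutation matrices $\pi$.

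Since $f(\pi x)=1\le f(z)$ for each such $\pi$, a subgradient of $f$ at $z$ is also a subgradient at each $\pi x$. It therefore equals each $\pi c$. The entries of $c$ are distinct, so only one $\pi$ occurs. As $z$ is ordered and the entries of $x$ are distinct, $\Pi=I$. Hence $z=x$, and every $U$ is a diagonal sign matrix. In particular, (9) applies to $E'=\mathcal E(E_\pm)$.

Birkhoff's theorem, applied in the same way to $\mathcal E_\varepsilon$, gives $f(z_\varepsilon)\le f(x_\varepsilon)$. By (8) and (9),

$$f(\sigma(B_\varepsilon))\le1-\big(\rho-q(E_\pm)\big)\varepsilon^2+o(\varepsilon^2)<1,$$

a contradiction.

Fix a small $\varepsilon$. Since $A_\pm^s\succ0$, the compact sets $H(A_\pm)$ lie in the interior of $\mathcal I_\Omega$. Thus $A_\pm\in\mathcal M_\Omega$ while $A_0\notin\mathcal I_\Omega$, and $\mathcal M_\Omega$ is not convex. Finally, add a sufficiently small ball centered at the origin to each of $H(A_+)$ and $H(A_-)$. This gives two invariant convex subsets of $\mathcal I_\Omega$ with $A_\pm^s$ in their interiors. Any convex set containing both also contains $A_0$. $\square$
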